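# Additive Approximations under Latent Factors: Two Orders of Interaction per Power of the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance of an additive model of order $d$ is well understood, but little is known about its bias when the regression function is not additive. We determine this bias when the $D$ covariates are noisy measurements of a latent variable. With independent covariates, a smooth function of their mean has squared approximation error $O(D^{-(d+1)})$. With a latent variable, we show that the error is of exact order $D^{-\lceil d/2\rceil}$, both in factor models and in latent class models. Thus an even order improves on the preceding odd order by at most a constant factor. Third order models predict every polynomial of the factors with full asymptotic efficiency, whereas second order models generally do not. In a Gaussian model we give matching bounds when $d$ grows with $D$, and show that SALSA attains a dimension free rate when its order grows like $\log n/\log D$.

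## 1 Introduction

Suppose we observe $n$ independent copies of $(X,Y)\in\mathbb R^D\times\mathbb R$ and wish to estimate $f_*(x)=\mathbb E[Y\mid X=x]$. An additive model of order $d$ fits a sum of $\binom Dd$ functions, each of which depends on $d$ covariates. Kandasamy and Yu [1] made such models practical through SALSA, which is kernel ridge regression with an elementary symmetric polynomial (ESP) kernel. They found that small orders often predict well even when $f_*$ is not additive. Their agnostic risk bound contains an approximation error that they leave unevaluated, noting that smoothness alone cannot control it.

We approach this error through the design. Many covariates are often noisy readings of a few unobserved quantities, and it is those quantities that drive the response. Then $f_*$ involves interactions of high order. On the other hand, each covariate carries information about all the others, so a low order model may be able to imitate these interactions. *How much does each additional order of interaction gain in this setting?*

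The answer has **two parts**. Reducing the squared bias by a factor of $D$ takes exactly two additional orders. And the first order at which an additive model generally matches the Bayes predictor is three. Specifically:

1. We prove that the squared approximation error is of order $D^{-\lceil d/2\rceil}$ in factor models and latent class models. The lower bound allows arbitrary square integrable components.
2. We show that order three is asymptotically efficient for every polynomial of the factors, whatever its degree. For one factor and a broad class of symmetric noise laws, order two is efficient only if the noise is Gaussian and the degree is at most two.
3. In a Gaussian model we find the joint dependence on $d$ and $D$, for band limited and for Sobolev link functions. This gives a risk bound for SALSA with an order that increases with $n$, the regime singled out as open in [1].

The designs in our factor models have a positive density on $\mathbb R^D$. No covariate is a function of the others, and the noise level does not shrink with $D$.

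### Related Work

For independent covariates, the best additive approximation is a truncated Hoeffding decomposition [2]. Hegland and Pestov [3] bound ANOVA approximation errors for smooth functions of many variables, and Hoyt and Owen [4] study the ANOVA structure of ridge functions. Decompositions for dependent or exchangeable covariates are developed in [5, 6, 7]. Bhattacharya et al. [8] obtain minimax rates in growing dimension when $f_*$ is itself additive. Without noise, our components would be ridge functions of the factors, for which see [9, 10, 11]. Three conditionally independent views are known to identify many latent variable models [12], but that concerns identifiability and not prediction. We are not aware of earlier sharp rates for additive approximation under noisy latent variable designs.

Several of our tools are borrowed. The mean of a statistic of order $d$ is a polynomial of degree at most $d$ along mixtures, a fact used by Bickel and Lehmann [13]. Bounding such statistics through ESPs of $\chi^2$ divergences is the low coordinate degree calculation of Kunisky [14]; see [15] for related lower bounds on polynomial estimators. We combine these ideas with Hermite interpolation between two latent values. Our constructions use deconvolution [16] and a truncated Duhamel expansion over short intervals, in the spirit of Hamiltonian simulation [17]. The efficiency proof uses a classical one-step estimator and the van Trees argument [18].

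## 2 Preliminaries

Let $\mathcal A_d$ be the space of sums $\sum_{|S|=d}g_S(X_S)$ with square integrable components, where $S$ ranges over subsets of $\{1,\dots,D\}$. Subscripts on $X$ denote coordinates. Define

$$\mathcal E_d=\inf_{g\in\mathcal A_d}\|f_*-g\|_2^2,\qquad r=\lceil d/2\rceil .$$

Every estimator with values in $\mathcal A_d$ has excess risk at least $\mathcal E_d$. The norms $\|\cdot\|_q$ refer to the joint law of $X$ and a latent variable $Z$. We write $\mathbb E_z$ and $\|\cdot\|_{2,z}$ when conditioning on $Z=z$. The constants $c,C>0$ may change from line to line and never depend on $D$ or $n$.

**SALSA:** We use the normalised Gaussian ESP kernel

$$k(x,x')=\binom Dd^{-1}\sum_{|S|=d}\ \prod_{i\in S}e^{-(x_i-x_i')^2/2}.$$

The estimate $\hat f$ minimises the mean squared training error plus $\lambda\|f\|_k^2$ over the RKHS of $k$. It belongs to $\mathcal A_d$.

**Latent variable assumptions:** We consider two kinds of design.

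**Assumption 1 (factor model).** $X_i=a_i^\top Z+\varepsilon_i$, where:

- $Z\in\mathbb R^m$ has a positive continuous density $\pi$ and finite moments of all orders.
- The loadings $a_1,a_2,\dots$ are bounded. Their empirical distribution converges to a law $\alpha$, and no nonzero homogeneous polynomial vanishes $\alpha$-almost everywhere.
- The $\varepsilon_i$ are i.i.d., centred and independent of $Z$, with $\mathbb Ee^{c|\varepsilon_1|}<\infty$. Their density $p$ is positive and locally Lipschitz. The score $\rho=-p'/p$ satisfies $|\rho(x)|\le C(1+|x|)$, and $t\mapsto\int p(x-t)^2/p(x)\,dx$ is locally bounded.

Gaussian, logistic and Laplace noise all qualify. So do, almost surely, i.i.d. bounded loadings with a density. Let $\varphi$ be the characteristic function of the noise and $I=\mathbb E\rho(\varepsilon_1)^2$ its Fisher information. Put

$$\Sigma_D=\frac1D\sum_i a_ia_i^\top,\qquad \Sigma=\lim_D\Sigma_D\succ0,\qquad \hat Z=\Sigma_D^{-1}\frac1D\sum_i a_iX_i .$$

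The *one factor model* is the case $m=1$, $a_i=1$, in which $\hat Z$ is the mean $\bar X$ of the coordinates. The *Gaussian model* is the one factor model with standard normal $Z$ and $\varepsilon_i$.

**Assumption 2 (latent classes).** $Z$ takes finitely many values, each with positive probability. Given $Z=z$, the $X_i$ are i.i.d. with law $P_z$. The laws $P_z$ are linearly independent and have finite pairwise $\chi^2$ divergences.

## 3 The Bias of Additive Models

### 3.1 Lowering the Order

We first illustrate the mechanism in the Gaussian model. The second order function $\bar X^2$ and the first order function $U=D^{-1}\sum_i(X_i^2-1)$ both estimate $Z^2$, so they differ by $O(D^{-1/2})$. Now write

$$\bar X^4=\big(2\bar X^2U-U^2\big)+(\bar X^2-U)^2 .$$

The first bracket has order three, and the remainder has mean square $O(D^{-2})$. In general, a product of $r$ such differences reduces a term of order $2r$ to terms of order at most $2r-1$, with squared error $O(D^{-r})$.

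To see why this cannot be improved, fix two latent values $z$ and $u$. Generate each covariate independently from $u$ with probability $t$, and from $z$ otherwise. The mean of an order $d$ model is then a polynomial of degree at most $d$ in $t$. A squared error of $o(D^{-r})$ forces its value and first $r$ derivatives to be asymptotically correct at both $t=0$ and $t=1$. These are $2r+2$ conditions, and they generally require $d\ge2r+1$.

### 3.2 Theoretical Analysis

Our main result makes this argument precise.

**Theorem 3.** *Fix $d\ge1$. As $D\to\infty$,*

$$\mathcal E_d\asymp D^{-\lceil d/2\rceil}$$

*in each of the following settings.*

*(a) Assumption 1 holds and $f_*=F_D(\hat Z)$, where the $F_D$ are polynomials of bounded degree converging to a polynomial $F$ of degree greater than $d$.*

*(b) The one factor model holds, $\varphi$ has no real zeros, and $f_*=F(\bar X)$. Here $F(x)=\int e^{\mathrm i\omega x}d\nu(\omega)$ is real and nonconstant, and*

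$$\int\Big(1+\int_0^{|\omega|}|\varphi(t)|^{-2}dt\Big)^r d|\nu|(\omega)<\infty. \tag{1}$$

*(c) Assumption 2 holds and $f_*=\mathbb E[f(Z)\mid X]$ for a nonconstant function $f$.*

The proof is in Appendix A. When the factors and noise are Gaussian, part (a) covers $f_*=\mathbb E[f(Z)\mid X]$ for every polynomial $f$ of degree greater than $d$. For Laplace noise, (1) holds for all $F$ in the Sobolev space $H^s(\mathbb R)$ with $s>5r+1/2$.

The exponent does not depend on the number of factors or classes, the noise law, or the degree of $F$. For comparison, suppose that $Z$ is constant, so that the covariates are independent. The Taylor polynomial of $F$ then gives $\mathcal E_d=O(D^{-(d+1)})$ in (a). A latent variable therefore roughly halves the exponent.

Next we compare additive models with the best possible predictor of $f(Z)$. If $f_*=\mathbb E[f(Z)\mid X]$, then

$$\inf_{g\in\mathcal A_d}\|g-f(Z)\|_2^2=\|f_*-f(Z)\|_2^2+\mathcal E_d. \tag{2}$$

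We call order $d$ *efficient* if the last term is negligible relative to the one before it.

**Theorem 4.** *Let Assumption 1 hold, let $f$ be a nonconstant polynomial, and let $f_*=\mathbb E[f(Z)\mid X]$. Put $V=I^{-1}\mathbb E[\nabla f(Z)^\top\Sigma^{-1}\nabla f(Z)]$.*

*(a) We have $\|f_*-f(Z)\|_2^2\sim V/D$ and $\mathcal E_3=o(1/D)$. Thus order three is efficient.*

*(b) In the one factor model, suppose that $p$ is symmetric and $\varphi$ has no real zeros. If $p$ is Gaussian and $\deg f\le2$, then order two is efficient. In every other case, $\mathcal E_1\asymp\mathcal E_2\asymp1/D$.*

The proof is in Appendix B. One instance of (a) is classical. For logistic noise and $f(z)=z$, average the medians of all triples of covariates. This is an L-statistic with limiting weight $6u(1-u)$, which is known to be efficient [19]. Theorem 4 shows that triples suffice in general, and that pairs do not suffice even in this example.

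We now let the order grow with the dimension.

**Theorem 5.** *Consider the Gaussian model with $f_*=F(\bar X)$.*

*(a) Let $F(x)=\int_{-\Omega}^{\Omega}e^{\mathrm i\omega x}d\nu(\omega)$ be real, where $\nu$ has total variation at most $1$. For all $1\le d\le D$,*

$$\mathcal E_d\le\Big(\frac{C}{d^3D}\Big)^{\lceil d/2\rceil}.$$

*For $F(x)=\cos(\Omega x)$ and $1\le d<D$, the reverse inequality holds with $c$ in place of $C$. Both constants depend only on $\Omega>0$.*

*(b) For each $s>0$, all sufficiently large $D$ and all $1\le d\le\sqrt D$,*

$$\sup_{\|F\|_{H^s(\mathbb R)}\le1}\mathcal E_d\asymp(d^2\log D)^{-s},$$

*with constants depending only on $s$.*

The proof is in Appendix C. Part (b) shows that under Gaussian noise, condition (1) cannot be replaced by a bound on finitely many derivatives. The logarithm is familiar from Gaussian deconvolution [20]. The theorem says that order $d$ multiplies the attainable resolution by a factor of order $d$.

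Finally, we bound the risk of SALSA itself.

**Theorem 6.** *In the setting of Theorem 5(a), suppose $\operatorname{Var}(Y\mid X)\le\sigma^2$. For $n\ge3$, $1\le d\le D$ and $\lambda=n^{-1/2}$,*

$$\mathbb E\|\hat f-f_*\|_2^2\le\Big(\frac{C}{d^3D}\Big)^{\lceil d/2\rceil}+\frac{(Cd^3\log n)^{2d}}{\sqrt n},$$

*where $C$ depends only on $\Omega$ and $\sigma$.*

The proof is in Appendix D. The second term does not involve $D$. If $\log D/\log\log n\to\infty$, the choice $d=\lceil\log n/\log D\rceil$ gives excess risk at most $n^{-1/2+o(1)}$. By Theorem 5(a), any order $d$ estimator that attains this rate for the cosine link must have $2\lceil d/2\rceil\ge(1-o(1))\log n/\log D$. We do not claim that the rate $n^{-1/2}$ is optimal.

### 3.3 Practical Considerations

**Choice of $d$:** The search in [1] increases $d$ until the validation error first rises. In our designs, a step from an odd order to the next even order changes the bias only by a constant factor, while the following step gains a factor of $D$. This suggests looking two orders ahead before stopping. We have not tested this rule empirically.

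**Coarse covariates:** The upper bounds need individual covariates to carry enough information about $Z$. Suppose that $Z$ is uniform on $[0,1]$ and the covariates are Bernoulli$(Z)$. Then $\mathbb E[g\mid Z]$ is a polynomial of degree at most $d$ for every $g\in\mathcal A_d$. Hence $\mathcal E_d$ does not tend to zero for $f_*=\mathbb E[Z^{d+1}\mid X]$.

## 4 Conclusion

When the covariates are noisy measurements of a latent variable and the link is sufficiently smooth, the squared bias of an order $d$ additive model is of order $D^{-\lceil d/2\rceil}$. For polynomials of the factors, third order interactions already match the Bayes predictor to leading order.

For non-Gaussian noise, the Bayes predictor is generally not a function of $\hat Z$, and Theorem 4 gives only $\mathcal E_3=o(1/D)$. Its exact approximation rate for $d\ge3$ remains open.

# Appendix

## A Proof of Theorem 3: The Approximation Rate

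### A.1 Set up

We use three lemmas, which are proved at the end of this section.

An *average* is a sequence, indexed by $D$, of statistics $L=D^{-1}\sum_i\phi_{i,D}(X_i)$ such that $\sup_{i,D}\|\phi_{i,D}(X_i)\|_q<\infty$ for every $q<\infty$. A family $\mathcal L$ of averages is *multiplicative* if for all $L,L'\in\mathcal L$ there is a member $L\star L'\in\mathcal L$ with

$$\mathbb E[L\star L'\mid Z]=\mathbb E[L\mid Z]\,\mathbb E[L'\mid Z].$$

**Lemma 7.** *Suppose that the covariates are independent given $Z$ and that $\mathcal L$ is multiplicative. Then every finite product of members of $\mathcal L$ is at $L^2$ distance $O(D^{-r/2})$ from $\mathcal A_d$.*

For the second lemma, consider the one factor model and assume that $\varphi$ has no real zeros. For $t\ge0$ define

$$M(t)=\frac1{D\varphi(t)}\sum_ie^{\mathrm itX_i},\qquad Q(t)=\mathrm i\bar XM(t)-M'(t),\qquad G_k=\sum_{j=0}^{k-1}M*Q^{*j}.$$

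Here $(A*B)(\omega)=\int_0^\omega A(\omega-t)B(t)\,dt$, and $M*Q^{*0}=M$. Since $M(t)$ has order one and $Q(t)$ has order two, $G_k(\omega)$ is a complex valued additive function of order $2k-1$. We set $G_k(-\omega)=\overline{G_k(\omega)}$, and take real parts when approximating a real function.

**Lemma 8.** *For $\omega\ge0$ and $q\ge2$,*

$$\|e^{\mathrm i\omega\bar X}-G_k(\omega)\|_q\le\int_{t_j\ge0,\ \sum_jt_j\le\omega}\ \prod_{j=1}^k\|Q(t_j)\|_{qk}\,dt. \tag{3}$$

*Moreover, $\|Q(t)\|_q\le C_q|\varphi(t)|^{-2}D^{-1/2}$. In the Gaussian model, with an absolute constant $C$,*

$$\|Q(t)\|_q\le C\,t\,e^{t^2}\sqrt{q/D}\qquad(2\le q\le2D). \tag{4}$$

For the third lemma, let $P_{z,i}$ be the law of $X_i$ given $Z=z$. For latent values $z,u$ and a function $w$ of $X$, put

$$\Phi_w(t)=\int w\;d\bigotimes_{i=1}^D\big((1-t)P_{z,i}+tP_{u,i}\big).$$

Let $\Lambda\Phi$ be the divided difference of $\Phi$ at $d+2$ nodes, of which $r+1$ equal $0$ and $d+1-r$ equal $1$. It depends only on derivatives of order at most $r$ at the two endpoints. For smooth real $\Phi$,

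$$\Lambda\Phi=\Phi^{(d+1)}(\xi)/(d+1)!\quad\text{for some }\xi\in[0,1]. \tag{5}$$

**Lemma 9.** *Let $B$ be a set of pairs $(z,u)$ on which, for every $i$, both $\chi^2$ divergences between $P_{z,i}$ and $P_{u,i}$ are at most $\kappa$, where $\kappa\ge1$. On $B$,*

$$\frac{|\Phi_w^{(j)}(0)|}{j!}\le\|w\|_{2,z}\sqrt{\tbinom Dj\kappa^j},\qquad \frac{|\Phi_w^{(j)}(1)|}{j!}\le\|w\|_{2,u}\sqrt{\tbinom Dj\kappa^j}. \tag{6}$$

*For $g\in\mathcal A_d$ and almost every pair in $B$, the polynomial $\Phi_g$ has degree at most $d$. Consequently, if $z$ and $u$ are drawn independently from the law of $Z$,*

$$\mathcal E_d\ge\frac1{2\cdot4^{d+1}}\Big(\frac r{e\kappa D}\Big)^r\,\mathbb E\big[\mathbf 1_B\,(\Lambda\Phi_{f_*})^2\big]. \tag{7}$$

### A.2 Upper Bounds

**Part (a).** Let $\mathcal L$ consist of the averages whose $\phi_{i,D}$ are polynomials with uniformly bounded degrees and coefficients. Their conditional means are polynomials in $Z$ with bounded degrees and coefficients. To show that $\mathcal L$ is multiplicative, it suffices to realise every monomial in $Z$ as such a mean.

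On homogeneous polynomials of degree $k$, consider the linear map

$$h\mapsto\frac1D\sum_ih(a_i)(a_i^\top z)^k.$$

It converges to the map $h\mapsto\int h(a)(a^\top z)^kd\alpha(a)$. If the limit annihilates $h$, then $h$ is orthogonal in $L^2(\alpha)$ to every monomial of degree $k$. This gives $\int h^2d\alpha=0$ and hence $h=0$. The maps therefore have bounded inverses for large $D$. So each monomial of degree $k$ equals $D^{-1}\sum_ic_{i,D}(a_i^\top z)^k$ with bounded $c_{i,D}$.

The map $H\mapsto\mathbb EH(\cdot+\varepsilon_1)$ on univariate polynomials is triangular with unit diagonal. Hence there is a polynomial $H_k$ with $\mathbb EH_k(y+\varepsilon_1)=y^k$. The average $D^{-1}\sum_ic_{i,D}H_k(X_i)$ has the required conditional mean.

The coordinates of $\hat Z$ belong to $\mathcal L$, so Lemma 7 gives $\mathcal E_d=O(D^{-r})$.

**Part (b).** Take $g=\int G_r(\omega)\,d\nu(\omega)$, which has order $2r-1\le d$. Condition (1) and Lemma 8 give

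$$\|f_*-g\|_2\le CD^{-r/2}\int\Big(\int_0^{|\omega|}|\varphi|^{-2}\Big)^rd|\nu|(\omega)=O(D^{-r/2}).$$

To ensure square integrable components, restrict $\nu$ to $[-R,R]$. The additional error tends to zero as $R\to\infty$.

**Part (c).** Let $\mathcal L$ consist of the averages $D^{-1}\sum_i\phi(X_i)$ with $\phi$ bounded. By linear independence of the $P_z$, every function of $Z$ is the conditional mean of such an average. Thus $\mathcal L$ is multiplicative.

Choose $L\in\mathcal L$ with $\mathbb E[L\mid Z]=f(Z)$. Choose a polynomial $T$ such that $T(v)=v$ and $T'(v)=\dots=T^{(r)}(v)=0$ at each value $v$ of $f$. Then $|T(L)-f(Z)|\le C|L-f(Z)|^{r+1}$. Since $f_*$ is the best predictor of $f(Z)$,

$$\|f_*-f(Z)\|_2\le\|T(L)-f(Z)\|_2=O(D^{-(r+1)/2}). \tag{8}$$

Applying Lemma 7 to $T(L)$ proves the bound.

### A.3 Lower Bounds

**Parts (a) and (b).** Take $B=\{|u-z|\le1\}$. Assumption 1 provides a value of $\kappa$ that is independent of $D$. We claim that

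$$\Lambda\Phi_{f_*}\longrightarrow\Delta(z,u):=\Lambda\big[t\mapsto F(z+t(u-z))\big].$$

In (a), under the mixture defining $\Phi$, the statistic $\hat Z$ is an average of independent variables with bounded moments, and its mean is $z+t(u-z)$. So $\Phi_{f_*}(t)\to F(z+t(u-z))$ for $t\in[0,1]$. These polynomials in $t$ have bounded degree, so their coefficients converge as well.

In (b), write $\theta=e^{\mathrm i\omega(u-z)/D}-1$. Then

$$\Phi_{f_*}(t)=\int\varphi(\omega/D)^D\,e^{\mathrm i\omega z}(1+t\theta)^D\,d\nu(\omega). \tag{9}$$

We have $|1+t\theta|\le1$, $D|\theta|\le|\omega|$ and $\varphi(\omega/D)^D\to1$. Also, (1) implies $\int(1+|\omega|)^rd|\nu|<\infty$. Dominated convergence therefore applies to the derivatives of order at most $r$, which proves the claim.

The function $\Delta$ is continuous. Suppose that it vanished on $B$. By linearity and translation invariance, the same would hold for every mollification of $F$. Letting $u\to z$ in (5) would show that all directional derivatives of order $d+1$ of these mollifications vanish. Then $F$ would be a polynomial of degree at most $d$. This is excluded in (a) by assumption, and in (b) because $F$ is bounded and nonconstant. Now (7) and Fatou's lemma give $\liminf D^r\mathcal E_d>0$.

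**Part (c).** Let $B$ consist of one pair with $f(z)\ne f(u)$. Apply (6) to $f_*-f(z)$ at $0$ and to $f_*-f(u)$ at $1$, and use (8). We get $\Phi_{f_*}(0)\to f(z)$ and $\Phi_{f_*}(1)\to f(u)$, while the derivatives of orders $1,\dots,r$ tend to zero at both endpoints. The recursion (11) below gives $|\Lambda\Phi_{f_*}|\to\binom dr|f(u)-f(z)|>0$, and (7) completes the proof. ∎

### Proofs of Technical Lemmas

**Proof of Lemma 7.** The Marcinkiewicz–Zygmund inequality, applied given $Z$, yields $\|L-\mathbb E[L\mid Z]\|_q=O(D^{-1/2})$ for every average $L$ and every $q$. Also $\|L\|_q=O(1)$. By Hölder's inequality, $\|LL'-L\star L'\|_q=O(D^{-1/2})$.

We induct on the number $k$ of factors. If $k\le2r-1$, the product already lies in $\mathcal A_d$. If $k\ge2r$, then

$$\prod_{j=1}^r\big(L_{2j-1}L_{2j}-L_{2j-1}\star L_{2j}\big)\prod_{j=2r+1}^kL_j$$

has $L^2$ norm $O(D^{-r/2})$. Its expansion consists of $L_1\cdots L_k$ and signed products of fewer than $k$ members of $\mathcal L$. The induction hypothesis applies to the latter. ∎

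**Proof of Lemma 8.** Put $E(\omega)=e^{\mathrm i\omega\bar X}$. The derivative of $E(\omega-t)M(t)$ in $t$ is $-E(\omega-t)Q(t)$, and $M(0)=1$. Integrating gives $E=M+E*Q$, and iterating gives $E=G_k+E*Q^{*k}$. Since $|E|=1$, the Minkowski and Hölder inequalities yield (3).

Write $M(t)=e^{\mathrm itZ}N(t)$, where $N(t)=D^{-1}\sum_ie^{\mathrm it\varepsilon_i}/\varphi(t)$, and let $\bar\varepsilon=\bar X-Z$. Then

$$|Q(t)|=|\mathrm i\bar\varepsilon N(t)-N'(t)|.$$

Because $\mathbb EN(t)=1$, the derivatives of $N$ are averages of centred i.i.d. variables. The summands of $N'$ have $L^q$ norm at most $C_q|\varphi(t)|^{-2}$, and $|N(t)|\le|\varphi(t)|^{-1}$. This gives the first bound on $Q$.

Since $N(0)=1$ and $N'(0)=\mathrm i\bar\varepsilon$, we also have

$$|Q(t)|\le\int_0^t\big(|\bar\varepsilon|\,|N'(v)|+|N''(v)|\big)\,dv.$$

In the Gaussian model, the summands of $N'(v)$ and $N''(v)$ are bounded in modulus by $C(1+\varepsilon_i^2)e^{v^2}$. Bernstein's inequality for subexponential variables bounds the $L^{2q}$ norms of both averages by $Ce^{v^2}(\sqrt{q/D}+q/D)$. Finally, $\|\bar\varepsilon\|_{2q}\le C$ when $q\le2D$. This proves (4). ∎

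**Proof of Lemma 9.** Let $\ell_i=dP_{u,i}/dP_{z,i}$, and let $e_j$ be the $j$th ESP. Then

$$\Phi_w(t)=\mathbb E_z\Big[w\prod_i\big(1+t(\ell_i-1)\big)\Big]=\sum_{j=0}^Dt^j\,\mathbb E_z\big[w\,e_j(\ell_1-1,\dots,\ell_D-1)\big]. \tag{10}$$

Under $\mathbb E_z$, the variables $\ell_i-1$ are independent and centred, with variance at most $\kappa$. So $e_j(\ell-1)$ has second moment at most $\binom Dj\kappa^j$. Cauchy–Schwarz gives (6) at $0$, and exchanging $z$ and $u$ gives it at $1$. If $j>d$, each monomial of $e_j$ contains a coordinate outside any given set of size $d$. It is therefore orthogonal to $\mathcal A_d$, which proves the degree bound.

Using superscripts for multiplicities, divided differences satisfy

$$\Phi[0^a,1^b]=\Phi[0^{a-1},1^b]-\Phi[0^a,1^{b-1}]\qquad(a,b\ge1). \tag{11}$$

Thus $\Lambda\Phi$ is a signed sum of at most $2^{d+1}$ Taylor coefficients at the endpoints, each of order at most $r$. For $g\in\mathcal A_d$ we have $\Lambda\Phi_g=0$. Using (6) and the bound $\binom Dj\le(eD/r)^r$ for $j\le r$,

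$$(\Lambda\Phi_{f_*})^2\le4^{d+1}(e\kappa D/r)^r\big(\|f_*-g\|_{2,z}^2+\|f_*-g\|_{2,u}^2\big).$$

Integrate over $B$ and take the infimum over $g$. ∎

## B Proof of Theorem 4: Efficiency

### B.1 Order Three

Polynomials are dense in $L^2(p)$ because $p$ has an exponential moment. Integration by parts gives $\mathbb E\psi'(\varepsilon_1)=\mathbb E[\psi(\varepsilon_1)\rho(\varepsilon_1)]$ for every polynomial $\psi$. Fix $\eta>0$. By approximating $\rho/I$, then centring and rescaling, we obtain a polynomial $\psi$ with

$$\mathbb E\psi(\varepsilon_1)=0,\qquad\mathbb E\psi'(\varepsilon_1)=1,\qquad\mathbb E\psi(\varepsilon_1)^2\le(1+\eta)/I .$$

Define the one-step estimator

$$\tilde Z=\hat Z+J(\hat Z),\qquad J(z)=\Sigma_D^{-1}\frac1D\sum_ia_i\,\psi(X_i-a_i^\top z).$$

In every $L^q$, we have $\hat Z-Z=O(D^{-1/2})$ and $\nabla J(Z)=-\mathrm{Id}+O(D^{-1/2})$, and the higher derivatives of $J$ at $Z$ are $O(1)$. Taylor expansion of the polynomial $J$ gives $\tilde Z=Z+J(Z)+O(D^{-1})$ in every $L^q$.

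The vector $J(Z)$ is centred, independent of $Z$, and $O(D^{-1/2})$ in every $L^q$. Its covariance is $D^{-1}\mathbb E\psi(\varepsilon_1)^2\,\Sigma_D^{-1}$. Hence

$$\lim_DD\,\|f(\tilde Z)-f(Z)\|_2^2\le(1+\eta)V.$$

The coefficients of the polynomial $J$ belong to the multiplicative family of Section A.2(a). So $f(\tilde Z)$ is a fixed polynomial in members of that family. By Lemma 7 with $r=2$, it is at distance $O(D^{-1})$ from $\mathcal A_3$. Letting $\eta\to0$,

$$\limsup_D\ D\inf_{g\in\mathcal A_3}\|g-f(Z)\|_2^2\le V. \tag{12}$$

For the matching bound, let $g=g_D(X)$ be any sequence with $\|g-f(Z)\|_2^2=O(1/D)$. The score of the conditional density $p(x\mid z)$ is $\mathbf s=\sum_ia_i\rho(\varepsilon_i)$. For a smooth compactly supported vector field $v$, integration by parts in $z$ gives

$$\mathbb E\Big[(g-f(Z))\,\frac{\operatorname{div}v(Z)+v(Z)^\top\mathbf s}{\pi(Z)}\Big]=\int v^\top\nabla f\,dz.$$

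The contribution of $\operatorname{div}v$ tends to zero. Therefore, for $b=v/\pi$,

$$\mathbb E\big[(g-f(Z))\,b(Z)^\top\mathbf s\big]\to\mathbb E\big[b(Z)^\top\nabla f(Z)\big].$$

The left side is bounded by $C\|b(Z)\|_2$ uniformly in $D$. By density, the convergence holds for every $b\in L^2(\pi)$.

Take $b=I^{-1}\Sigma^{-1}\nabla f$ and $W=b(Z)^\top\mathbf s/D$. Then both $D\,\mathbb E[(g-f(Z))W]$ and $D\,\mathbb EW^2$ tend to $V$, so

$$D\,\|g-f(Z)-W\|_2^2=D\,\|g-f(Z)\|_2^2-V+o(1). \tag{13}$$

By (12), this applies to $g=f_*$ and gives $\liminf D\|f_*-f(Z)\|_2^2\ge V$. Together with (2) and (12), this proves part (a).

### B.2 Order Two

If $p$ is Gaussian and $\deg f\le2$, then $f(\bar X)\in\mathcal A_2$ and $D\|f(\bar X)-f(Z)\|_2^2\to V$. So order two is efficient. In general, Section A.2(a) provides an average with conditional mean $f(Z)$, whence $\mathcal E_2\le\mathcal E_1=O(1/D)$.

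Now suppose that $\liminf D\mathcal E_2=0$. By (2) and (13), there are $g\in\mathcal A_2$ along a subsequence with $\sqrt D\,\|g-f(Z)-W\|_2\to0$. Along a further subsequence, for almost every $z$,

$$\sqrt D\,\Big\|g-f(z)-\frac{f'(z)}{DI}\sum_i\rho(X_i-z)\Big\|_{2,z}\to0.$$

Let $\Psi(v)=\mathbb E\rho(\varepsilon_1+v)/I$, which is odd because $p$ is symmetric. Applying (6) with $j=0,1$, we find that for almost every $(z,u)$,

$$\Phi_g(0)\to f(z),\quad\Phi_g'(0)\to f'(z)\Psi(u-z),\quad\Phi_g(1)\to f(u),\quad\Phi_g'(1)\to f'(u)\Psi(u-z).$$

Since $\Phi_g$ has degree at most two, $\Phi_g(1)-\Phi_g(0)=\tfrac12(\Phi_g'(0)+\Phi_g'(1))$. In the limit,

$$f(z+v)-f(z)=\tfrac12\big(f'(z)+f'(z+v)\big)\Psi(v).$$

For almost every $v$, this is a polynomial identity in $z$. Its leading coefficients give $\Psi(v)=v$. The identity is then polynomial in $v$ as well, and its coefficient of $v^3$ gives $f'''/6=f'''/4$. Thus $\deg f\le2$.

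Finally, $\Psi(v)=v$ says that $h(x)=\rho(x)/I-x$ has zero convolution with $p$ on $\mathbb R$. The function $h$ has at most linear growth, and $\varphi$ is smooth and has no real zeros. Every Schwartz function with compactly supported Fourier transform is therefore the convolution of $p$ with another Schwartz function. So $h$ annihilates all such functions, and $h=0$ almost everywhere. This means $-p'/p=Ix$, so $p$ is Gaussian. ∎

## C Proof of Theorem 5: Growing Order

### C.1 Band Limited Links

**Upper bound.** Let $g=\int G_r\,d\nu$. The integral of $t_1\cdots t_r$ over the simplex in (3) is $\omega^{2r}/(2r)!$. By (3) and (4),

$$\|f_*-g\|_2\le\Big(Ce^{\Omega^2}\sqrt{r/D}\Big)^r\frac{\Omega^{2r}}{(2r)!}\le\Big(\frac{C}{d^3D}\Big)^{r/2}. \tag{14}$$

**Lower bound.** Let $B$ be the set of pairs satisfying

$$\Omega z+(d+1)\pi/2\in[0,\tfrac12]\pmod{2\pi},\qquad\Omega(u-z)\in[\tfrac14,\tfrac12].$$

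This set depends on $d$ only modulo $4$, so its probability is at least $c$. We may take $\kappa=e^{1/(4\Omega^2)}$. With $\theta=e^{\mathrm i\Omega(u-z)/D}-1$, formula (9) gives

$$\frac{\Phi_{f_*}^{(d+1)}(t)}{(d+1)!}=e^{-\Omega^2/(2D)}\binom D{d+1}\operatorname{Re}\Big[e^{\mathrm i\Omega z}\theta^{d+1}(1+t\theta)^{D-d-1}\Big].$$

Here $\arg\theta=\pi/2+\Omega(u-z)/(2D)$, and $0\le\arg(1+t\theta)\le\Omega(u-z)/D$ for $t\in[0,1]$. So the bracket has argument in $[0,1]$ modulo $2\pi$.

Further, $1/(5D)\le|\theta|\le1/(2D)$, which gives $|1+t\theta|^D\ge1/2$. Using $\binom D{d+1}\ge(D/(d+1))^{d+1}$ and (5), we obtain

$$\Lambda\Phi_{f_*}\ge c\,\big(5(d+1)\big)^{-(d+1)}\quad\text{on }B.$$

Since $2(d+1)\le4r+2$, inequality (7) yields $\mathcal E_d\ge(c/(d^3D))^r$.

### C.2 Sobolev Links

**Upper bound.** Let $k_0=\lceil6(s+2)\rceil$. Put $k=k_0$ if $d\ge2k_0$, and $k=1$ otherwise. Set

$$b=\lfloor d/(2k-1)\rfloor,\qquad R=\tfrac14b\sqrt{\log D}\asymp d\sqrt{\log D}.$$

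For $|\omega|\le R$, we approximate $e^{\mathrm i\omega\bar X}$ by $G_k(\omega/b)^b$, which has order at most $d$. We have $e^{(\omega/b)^2}\le D^{1/16}$ and $2bk\le2\sqrt D$. Hence (3) and (4) give

$$\delta:=\big\|e^{\mathrm i\omega\bar X/b}-G_k(\omega/b)\big\|_{2b}\le\big(CD^{-3/16}\log D\big)^k\le CD^{-k/6}.$$

In both cases for $k$, the product $b\delta$ is bounded. Expanding the $b$th power,

$$\big\|e^{\mathrm i\omega\bar X}-G_k(\omega/b)^b\big\|_2\le(1+\delta)^b-1\le CbD^{-k/6}\le CR^{-s-1}.$$

The last step uses $b\le\sqrt D$ and $R\le D$ when $k=k_0$, and $R\le C\sqrt{\log D}$ when $k=1$.

Integrate these approximations against the Fourier transform of $F$ over $[-R,R]$. The transform has $L^1$ norm at most $C\sqrt R$ there, so the error is $O(R^{-s})$. The remaining part of $F$ has $L^2(\mathbb R)$ norm $O(R^{-s})$, and $\bar X$ has a uniformly bounded density. Thus $\mathcal E_d\le CR^{-2s}$.

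**Lower bound.** Let $g\in\mathcal A_d$ and $\mu(z)=\mathbb E_zg$. For almost every real $z$, the formula

$$\mu(z+\zeta)=\mathbb E_z\Big[g\prod_i\ell_i\Big],\qquad\ell_i=e^{\zeta\varepsilon_i-\zeta^2/2},$$

defines the entire extension of $\mu$. Here $\mathbb E\ell_i=1$ and $\mathbb E|\ell_i-1|^2=e^{|\zeta|^2}-1$. Expand the product as in (10). Only the terms with $j\le d$ contribute, and they are mutually orthogonal. Therefore

$$|\mu(z+\mathrm iy)|^2\le\|g\|_{2,z}^2\sum_{j\le d}\binom Dj(e^{y^2}-1)^j\le\|g\|_{2,z}^2\,(De^{y^2})^d .$$

This bound makes the integrand of $\mathbb E[\mu(Z)e^{\mathrm iTZ}]$ integrable over horizontal strips. We may thus shift the contour by $\mathrm iy$ to obtain

$$\big|\mathbb E[g\,e^{\mathrm iTZ}]\big|\le e^{-Ty+y^2/2}(De^{y^2})^{d/2}\|g\|_2.$$

Given $X$, the factor $Z$ is normal with mean $D\bar X/(D+1)$ and variance $1/(D+1)$. With $\omega=TD/(D+1)$, it follows that

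$$\mathbb E[g\,e^{\mathrm i\omega\bar X}]=e^{T^2/(2D+2)}\,\mathbb E[g\,e^{\mathrm iTZ}].$$

Take $y=\sqrt{\log D}$ and $T=4dy$. For $D\ge64$ and $d\le\sqrt D$,

$$\big|\mathbb E[g\,e^{\mathrm i\omega\bar X}]\big|\le D^{\,8d^2/D-3d+1/2}\|g\|_2\le\|g\|_2/D .$$

The function $F(x)=c\,\omega^{-s}e^{-x^2}\cos\omega x$ lies in the unit ball of $H^s$ for small $c$. It satisfies $\mathbb E[f_*\cos\omega\bar X]\ge c\,\omega^{-s}$. In the infimum defining $\mathcal E_d$, we may assume $\|g\|_2\le2\|f_*\|_2\le C\omega^{-s}$. Then

$$\|f_*-g\|_2\ge\mathbb E[(f_*-g)\cos\omega\bar X]\ge(c-C/D)\,\omega^{-s}.$$

Since $\omega\asymp d\sqrt{\log D}$, the proof is complete. ∎

## D Proof of Theorem 6: Convergence of SALSA

We use a standard leave-one-out bound, in the manner of [21, 22]. Its short proof is given at the end of this section.

**Lemma 10.** *If $n\lambda\ge1$, then for every $g$ in the RKHS,*

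$$\mathbb E\|\hat f-f_*\|_2^2\le4\|g-f_*\|_2^2+4\lambda\|g\|_k^2+4\sigma^2/(n\lambda).$$

Let $g$ be the approximation in (14). We modify it slightly so that it lies in the RKHS.

Expanding $M$ and $Q$ expresses $g$ as a complex mixture, of total variation at most $C^d$, of products

$$\prod_{l=1}^{b}\Big(\frac1D\sum_iX_i^{\beta_l}e^{\mathrm it_lX_i}\Big),\qquad b\le d,\quad\beta_l\in\{0,1\},\quad\sum_l|t_l|\le\Omega.$$

View each product as an expectation over $b$ independent uniform indices. Given these indices, choose uniformly a set $S$ of size $d$ that contains them. By symmetry, $S$ is uniform among all sets of size $d$. Conditioning on $S$ gives $g=\binom Dd^{-1}\sum_Sg_S$. Each $g_S$ is a mixture, of total variation at most $C^d$, of functions

$$\prod_{i\in S}x_i^{j_i}e^{\mathrm it_ix_i},\qquad\sum_ij_i\le d,\quad|t_i|\le\Omega.$$

For $L\ge1$, let $w_L$ be the convolution of $\mathbf 1_{[-2L,2L]}$ with the standard normal density. Put

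$$\tilde g=\binom Dd^{-1}\sum_Sg_S\prod_{i\in S}w_L(x_i).$$

We have $0\le w_L\le1$ and $\|1-w_L(X_i)\|_4\le2e^{-L^2/16}$. Hölder's inequality and Gaussian moments then give

$$\|g-\tilde g\|_2\le(Cd)^de^{-L^2/16}.$$

In the univariate Gaussian RKHS, the squared norm of $v$ is a constant multiple of $\int|\hat v(\xi)|^2e^{\xi^2/2}d\xi$. For complex $t$ with $|\operatorname{Re}t|\le\Omega+1$ and $|\operatorname{Im}t|\le1/L$, the Fourier transform of $e^{\mathrm itx}w_L(x)$ has modulus at most $CLe^{-(\xi-\operatorname{Re}t)^2/2}$. So this function has RKHS norm at most $CL$. By Cauchy's estimate in $t$, the function $x^je^{\mathrm itx}w_L(x)$ has norm at most $C\,j!\,L^{j+1}$ for real $|t|\le\Omega$.

Norms multiply over tensor products, so every summand of $\tilde g$ has norm at most $C^dd!\,L^{2d}$ in its own RKHS. The formula for a sum of kernels [23] bounds $\|\tilde g\|_k^2$ by the average of these squared norms. Taking $L^2=Cd^2\log n$ gives

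$$\|g-\tilde g\|_2\le n^{-1/2},\qquad\|\tilde g\|_k\le(Cd^3\log n)^d .$$

The theorem follows from (14) and Lemma 10, applied to the real part of $\tilde g$. ∎

**Proof of Lemma 10.** Draw $n+1$ observations $(X^{(j)},Y^{(j)})$. Let $K$ be their kernel matrix and let $H=K(K+n\lambda\,\mathrm{Id})^{-1}$. Since $K_{jj}=1$, Jensen's inequality gives $H_{jj}\le1/(1+n\lambda)\le1/2$.

Write $y_j=f_*(X^{(j)})$ and $\eta_j=Y^{(j)}-y_j$. Let $\hat f_{-j}$ be the estimate computed without observation $j$. The leave-one-out identity for ridge regression reads

$$(1-H_{jj})\big(\hat f_{-j}(X^{(j)})-y_j\big)=-\big((\mathrm{Id}-H)y\big)_j+\sum_{l\ne j}H_{jl}\eta_l .$$

Square this identity, take expectations and average over $j$. By exchangeability,

$$\mathbb E\|\hat f-f_*\|_2^2\le\frac4{n+1}\,\mathbb E\Big[|(\mathrm{Id}-H)y|^2+\sigma^2\operatorname{tr}H^2\Big].$$

The vector $Hy$ is the ridge fit to $y$, so

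$$|(\mathrm{Id}-H)y|^2\le\sum_j\big(y_j-g(X^{(j)})\big)^2+n\lambda\|g\|_k^2.$$

Finally, $\operatorname{tr}H^2\le\operatorname{tr}H\le(n+1)/(n\lambda)$. ∎
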